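# Entropic Independence Without a Lower Spectral Bound: Optimal Modified Log-Sobolev Inequalities for Glauber Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anari, Jain, Koehler, Pham, and Vuong showed that $\alpha$-fractional log-concavity gives a modified log-Sobolev constant $\Omega(n^{-1/\alpha})$ for a multi-site walk. They obtained the optimal order $1/n$ for Ising models of spectral width below $1$. We show that fractional log-concavity gives the order $1/n$, for single-site Glauber dynamics, in every Ising model whose interaction matrix has rows of bounded Euclidean norm. No bound on the operator norm is assumed. We also upgrade the spectral gap criterion $\lambda_{\max}(\tanh J)<1$ of Guo, Spielman, and Zhang to $O(n\log n)$ mixing, under a logarithmic moment condition on the negative spectrum.

A second argument gives sharp constants for Hamiltonians of any degree, from an upper bound on the discrete Hessian and bounds on its rows. For weak couplings it also determines the worst-case leading constant of the mixing time.

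## 1 Introduction

Let $H:\{\pm1\}^n\to\mathbb R$ and $\mu\propto e^H$. We study the Glauber dynamics $P=\frac1n\sum_iP_i$, where $P_i$ resamples $x_i$ from its conditional law under $\mu$. The Ising model $\mu_{J,h}$ has $H(x)=\frac12\langle x,Jx\rangle+\langle h,x\rangle$, with $J$ symmetric and zero on the diagonal. We write $D$ for relative entropy.

**Definition 1 (Entropy factorization).** For a distribution $\nu$ and $S\subseteq[n]$, let
$$\mathrm{Ent}_S=\mathbb E_\nu\, D\big(\nu(\cdot\mid x_{S^c})\,\|\,\mu(\cdot\mid x_{S^c})\big),\qquad A(\nu\|\mu)=\sum_i\mathrm{Ent}_{\{i\}}.$$
We say that $\mu$ *$\gamma$-factorizes* if $\gamma D(\nu\|\mu)\le A(\nu\|\mu)$ for all $\nu$.

This says that the down operator $D_{n\to n-1}$ contracts entropy by $1-\gamma/n$. It implies the modified log-Sobolev inequality (MLSI) $\mathcal E_P(f,\log f)\ge\frac\gamma n\operatorname{Ent}_\mu[f]$.

**Prior work on entropic independence.** The measure $\mu$ is $\alpha$-fractionally log-concave ($\alpha$-FLC) exactly when $\operatorname{Cov}\preceq\alpha^{-1}\operatorname{diag}(\operatorname{Var}x_i)$ under every external field. Anari et al. [AJK+22, Theorems 4 and 5] deduced from this an MLSI constant $\Omega(n^{-1/\alpha})$ for the walk that resamples $\lceil1/\alpha\rceil$ sites. Their Theorem 12 gives Glauber dynamics an MLSI constant of order $(1-\|Q\|)/n$ when $H=\frac12\langle x,Qx\rangle+\langle h,x\rangle$ and $0\preceq Q\prec I$.

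**Prior work beyond spectral width.** The width condition was relaxed in [AKV24], and Mikulincer and Sohn [MS25] allowed one large negative eigenvalue. Wang [Wan26] and Boban, Li, and Oveis Gharan [BLO26] derived spectral gaps from two-spin inequalities. Guo, Spielman, and Zhang [GSZ26] proved the gap $(1-\lambda_{\max}(\tanh J))/n$, with $\tanh$ applied entrywise. The usual passage from such bounds to an MLSI is stochastic localization [CE25], whose loss grows with $\|J\|$.

**This work.** Our main theorem needs only a bound on the rows of $J$, which permits eigenvalues of order $-\sqrt n$.

**Theorem 2.** *For all $K,R>0$ there is $\gamma=\gamma(K,R)>0$ with the following property. Suppose that $\sum_jJ_{ij}^2\le R$ for all $i$, and that $\operatorname{Cov}(\mu_{J,h})\preceq KI$ for all $h$, as holds when $\mu_{J,0}$ is $(1/K)$-FLC. Then every $\mu_{J,h}$ $\gamma$-factorizes, and its Glauber dynamics mixes in $O_{K,R}(n\log n)$ steps.*

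**Remark 3.** Conversely, an MLSI implies a spectral gap, and a gap $\Omega(1/n)$ under all fields implies $\Omega(1)$-FLC by testing on linear functions. So for bounded $R$, the property $\Omega(1)$-FLC is equivalent to an optimal gap under all fields, and to an optimal MLSI under all fields. Some bound on $J$ is necessary: two spins always have $K\le2$, but their gap vanishes as $J_{12}\to\infty$.

### 1.1 Application: a one-sided spectral condition

Throughout, $\tanh$ and $\operatorname{artanh}$ act on matrices entrywise. All other functions act on the spectrum. For symmetric $X$, put
$$\kappa_X(M)=\max_i\big((X-M)_+\big)_{ii},\qquad\Lambda(X)=\int_1^\infty\kappa_X(M)\,\frac{dM}M .$$

**Theorem 4.** *Let $T=\tanh J$ satisfy $\lambda_{\max}(T)\le\lambda<1$ and $\Lambda(-T)\le\Lambda$. Then every $\mu_{J,h}$ $\gamma$-factorizes with $\gamma=\gamma(\lambda,\Lambda)>0$, and its Glauber dynamics mixes in $O_{\lambda,\Lambda}(n\log n)$ steps.*

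Bounded rows suffice for the second hypothesis, because $(s-M)_+\le s^2/4M$ gives
$$\max_i(X^2)_{ii}\le R\quad\Longrightarrow\quad\kappa_X(M)\le R/4M,\qquad\Lambda(X)\le R/4.\tag{1}$$
It is even enough that $|T|\log^2(e+|T|)$ have bounded diagonal. For comparison, the first hypothesis already gives $|T|_{ii}=2(T_+)_{ii}\le2\lambda$.

Theorem 4 covers the whole range of [AJK+22, Theorem 12]. Indeed, let $J$ be the off-diagonal part of $0\preceq Q\prec I$. Then $\sum_jJ_{ij}^2\le Q_{ii}(1-Q_{ii})\le\frac14$, and $T\preceq J+\operatorname{diag}(\frac13\sum_j|J_{ij}|^3)\preceq Q$.

For another example, take the antiferromagnet with coupling $-b$ on a $d$-regular graph with adjacency eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. If $b=O(d^{-1/2})$ and $|\lambda_n|\tanh b\le1-\Omega(1)$, it mixes in $O(n\log n)$ steps, uniformly in $d$. The condition of [MS25] is $(\lambda_2+|\lambda_n|)b<1$. On random regular graphs we therefore double its range.

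### 1.2 Sharp constants for general Hamiltonians

Let $\partial_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$. The discrete Hessian $\nabla^2H$ has entries $H_{ij}=\partial_i\partial_jH$ and zero diagonal.

**Theorem 5.** *There is an absolute constant $C$ for which the following holds. Suppose that for all $x$ and $i$,*
$$\nabla^2H(x)\preceq\lambda I,\qquad\sum_jH_{ij}(x)^2\le R,\qquad\sum_j|H_{ij}(x)|^3\le\tau .$$

*(a) For every $Q\succeq0$, the measure $\mu\propto\exp(\frac12\langle x,Qx\rangle+H(x))$ $\gamma$-factorizes with*
$$\gamma=1-\|Q\|-\max\{\lambda+C\tau,\,4R\}.$$
*If $\gamma>0$, its Glauber dynamics mixes in $O(\gamma^{-1}n\log n)$ steps.*

*(b) If $\lambda<1$ is fixed, $R=o(1)$, and $\max_{i,x}|\partial_iH|\le n^{o(1)}$, then the mixing time for $\mu\propto e^H$ is at most*
$$(1+o(1))\,\frac{n\log n}{\min\{1,\,2(1-\lambda)\}}.$$

For linear $H$, part (a) recovers [AJK+22, Theorem 12] with its dependence on $\|Q\|$. The Curie–Weiss model shows that the constant $1-\lambda$ cannot be improved.

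Part (b) is tight for every $\lambda\in[0,1)$. For $\lambda\ge\frac12$ it matches the Curie–Weiss cutoff time $n\log n/(2(1-\lambda))$ [LLP10]. For $\lambda\le\frac12$, take $H=(\log n)\sum_ix_i$. From the all-minus state, every site must then be updated.

**Comparison to previous work.** For general $H$, [AJK+24] assumes that $\beta=\max_x\|\nabla^2H(x)\|$ is small, and loses a factor $n^{O(\beta)}$ in entropy factorization. That paper removes the loss for mixed $p$-spin models. Theorem 5 allows $\beta$ of order $\sqrt n$.

For the Sherrington–Kirkpatrick model at inverse temperature $\beta<\frac12$, Theorem 5 gives $\gamma=1-2\beta-o(1)$. This is the constant that [Wan26] obtains for variance.

We do not enlarge the known temperature range for that model; see [BLO26]. The single outlier in [MS25] may be larger than a row bound permits. The constants in Theorems 2 and 4 are not optimized, and we do not know whether the dependence on $\Lambda$ can be removed.

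### 1.3 Techniques

For Theorems 2 and 4, we remove a bounded-norm part of $J$ by a Gaussian observation, following [BB19, CE25]. The main work concerns the large negative eigenvalues that remain, for which pinning sites at equal rates loses a power of $n$. We use the non-uniform entropic independence of [AJK+22] and pin at unequal, random rates. A weighted Kashin–Tzafriri argument shows that most surviving sites can be pinned at rate nearly $1$. The losses then become summable.

For Theorem 5, we differentiate $A$ along the continuous-time dynamics. The derivative splits into two-spin terms whose leading part is a quadratic form in $\nabla^2H$, so an upper bound on the Hessian is enough. This is an entropic counterpart of the variance computations in [Wan26, BLO26]. Semigroup proofs of discrete entropy inequalities appear in [CDP09, CMT15].

### 1.4 Organization

Section 2 collects standard tools. Section 3 proves factorization in Theorems 2 and 4, and Section 4 proves it in Theorem 5. Section 5 derives all the mixing times. The two-spin inequality is proved in the appendix.

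## 2 Preliminaries

All reference measures have full support. By continuity, we may assume the same of $\nu$ when proving entropy inequalities. A *tilt* of $\mu$ is a measure proportional to $\mu(x)e^{\langle h,x\rangle}$.

### 2.1 Covariance and entropic independence

Part (b) below is the non-uniform entropic independence of [AJK+22].

**Lemma 6.** *(a) If all tilts of $\mu$ have $\operatorname{Cov}\preceq KI$, then $|\mathbb E_\nu x-\mathbb E_\mu x|^2\le2K\,D(\nu\|\mu)$.*

*(b) If all tilts have $\operatorname{Cov}\preceq\operatorname{diag}(\alpha_i^{-1}\operatorname{Var}x_i)$, then the marginals satisfy $\sum_i\alpha_iD(\nu_i\|\mu_i)\le D(\nu\|\mu)$.*

*Proof.* Let $F$ be the Legendre transform of $h\mapsto\log\mathbb E_\mu e^{\langle h,x\rangle}$, so that $D(\nu\|\mu)\ge F(\mathbb E_\nu x)$. Both $F$ and $\nabla F$ vanish at $\mathbb E_\mu x$. The Hessian of $F$ at $a$ is the inverse covariance of the tilt with mean $a$. In (a) it dominates $I/K$. In (b) it dominates $\operatorname{diag}(\alpha_i/(1-a_i^2))$, which is the Hessian of the claimed lower bound. ∎

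### 2.2 Gaussian observations

For $Q\succeq0$, let $Y=Q^{1/2}X+Z$ with $Z$ a standard Gaussian vector. For $X\sim\mu$, write $\mu_Y$ for the law of $Y$. The posterior is
$$\mu^y(x)\propto\mu(x)\exp\big(-\tfrac12\langle x,Qx\rangle+\langle Q^{1/2}y,x\rangle\big).$$
Define $\nu_Y$ and $\nu^y$ in the same way. Expectations below are over $y\sim\nu_Y$.

**Lemma 7** (cf. [BB19, CE25]).

*(a) $\mathbb E\,A(\nu^y\|\mu^y)\le A(\nu\|\mu)$.*

*(b) If all tilts of $\mu^0$ have $\operatorname{Cov}\preceq KI$, then $\mathbb E\,D(\nu^y\|\mu^y)\ge(1-K\|Q\|)D(\nu\|\mu)$.*

*(c) If all tilts of $\mu$ have $\operatorname{Cov}\preceq KI$, then $\mathbb E\,D(\nu^y\|\mu^y)\ge e^{-K\|Q\|}D(\nu\|\mu)$.*

*Proof.* The chain rule gives
$$D(\nu\|\mu)=D(\nu_Y\|\mu_Y)+\mathbb E\,D(\nu^y\|\mu^y).$$
Applying it conditionally on $x_{-i}$ proves (a).

For (b), assume $K\|Q\|<1$. Then $\mu_Y$ is $(1-K\|Q\|)$-strongly log-concave. Also $\nabla\log\frac{d\nu_Y}{d\mu_Y}=Q^{1/2}(\mathbb E_{\nu^y}x-\mathbb E_{\mu^y}x)$. The Bakry–Émery log-Sobolev inequality and Lemma 6(a) give
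$$D(\nu_Y\|\mu_Y)\le\frac{K\|Q\|}{1-K\|Q\|}\,\mathbb E\,D(\nu^y\|\mu^y),$$
which proves (b).

For (c), make $m$ independent observations with matrix $(\|Q\|/m)I$. Since $|x|^2=n$, every posterior is a tilt of $\mu$. By (b), for large $m$, at least a fraction $(1-K\|Q\|/m)^m$ of the relative entropy remains. The normalized sum of these observations is $\|Q\|^{1/2}X+Z$, from which $Y$ can be simulated. By data processing and the chain rule, observing $Y$ leaves at least as much. Let $m\to\infty$. ∎

## 3 Fractional log-concavity and entropy factorization

The following proposition handles the large negative eigenvalues.

**Proposition 8.** *Let $N\succeq0$ satisfy $N_{ii}\le\frac1{10}$, and let $\tanh J_{ij}=-N_{ij}$ for $i\ne j$. Then every $\mu=\mu_{J,h}$ satisfies*
$$D(\nu\|\mu)\le C_1e^{20\Lambda(N)}A(\nu\|\mu),$$
*where $C_1$ is an absolute constant.*

We deduce the theorems first and prove the proposition afterwards.

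**Corollary 9.** *Suppose $J_{ij}=W_{ij}-\operatorname{artanh}N_{ij}$ for $i\neq j$, where $W$ is symmetric, $N\succeq 0$, and $N_{ii}\le\frac1{10}$. If $\operatorname{Cov}(\mu_{J,h})\preceq KI$ for all $h$, then every $\mu_{J,h}$ $\gamma$-factorizes with $\gamma^{-1}=C_1e^{2K\|W\|+20\Lambda(N)}$.*

*Proof.* Take $Q=W+\|W\|I$. Proposition 8 applies to every posterior $\mu^y$. Combine it with Lemma 7(a) and (c). ∎

*Proof of factorization in Theorem 2.* We first show that the hypotheses bound $\lambda_{\max}(J)$. Let $\mu=\mu_{J,0}$ and $\psi_i=x_i/(2\mu(x_i\mid x_{-i}))$. The measure $\mu$ is centered and its log-Laplace transform has Hessian at most $KI$. Hence
$$\mathbb E_\mu\psi_i^2=\mathbb E_\mu\cosh^2\big((Jx)_i\big)\le\mathbb E_\mu\cosh\big(2(Jx)_i\big)\le e^{2KR}.$$
For $i\ne j$, let $\pi$ be the law of $x=(x_i,x_j)$ given the other spins, with marginals $\pi_i,\pi_j$. Expanding the marginals gives
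$$\frac{\pi_i(x_i)\pi_j(x_j)}{\pi(x)}=1+\pi(-x)\big(e^{-4J_{ij}x_ix_j}-1\big).$$
Therefore
$$\mathbb E_\pi\psi_i\psi_j=\tfrac14\mathbb E_\pi\big[x_ix_j(e^{-4J_{ij}x_ix_j}-1)\big],$$
which is within $2J_{ij}^2e^{4\sqrt R}$ of $-J_{ij}$. The matrix $(\mathbb E_\mu\psi_i\psi_j)$ is positive semidefinite. Bounding the error matrix by its row sums, we get
$$\lambda_{\max}(J)\le L:=e^{2KR}+2Re^{4\sqrt R}.$$

Now put $N=(-J-3R)_+$. Then $(N^2)_{ii}\le R$, and (1) gives $N_{ii}\le\frac1{12}$ and $\Lambda(N)\le R/4$. Let
$$W=(J+N)+(\operatorname{artanh}N-N).$$
The first summand has spectrum in $[-3R,L]$. The second has entries at most $N_{ij}^2$ in absolute value, so its norm is at most $R$. Corollary 9 applies with $\|W\|\le L+4R$. ∎

*Proof of factorization in Theorem 4.* By [GSZ26], or Lemma 10 below, we may take $K=1/(1-\lambda)$. Let $M=e^{10\Lambda+1}$ and $N=(-T-M)_+$. Since $\kappa_{-T}$ is nonincreasing, $N_{ii}\le\Lambda/\log M\le\frac1{10}$ and $\Lambda(N)\le\Lambda$.

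Put $G=\lambda I-T$. Then $0\preceq N\preceq G$, $G_{ii}=\lambda$, and $\|G-N\|\le1+M$. With $\circ$ denoting the entrywise product,
$$\operatorname{artanh}G-\operatorname{artanh}N=(G-N)\circ\Xi,\qquad\Xi=\sum_{k\text{ odd}}\frac1k\sum_{a+b=k-1}G^{\circ a}\circ N^{\circ b}.$$
By Schur's product theorem, $\Xi\succeq0$. Its diagonal is at most $1/(1-\lambda^2)$. Schur's inequality $\|X\circ\Xi\|\le\|X\|\max_i\Xi_{ii}$ shows that $W=-(G-N)\circ\Xi$ has norm at most $(1+M)/(1-\lambda^2)$. Off the diagonal, $J=W-\operatorname{artanh}N$, so Corollary 9 applies. ∎

### 3.1 Non-uniform fractional log-concavity

We need a site-dependent version of the gap bound of [GSZ26], which is the case of equal $\lambda_i$. The proof uses a Bochner identity in the style of [BCDP06].

**Lemma 10.** *Suppose $T=\tanh J\preceq\operatorname{diag}(\lambda_i)$ with all $\lambda_i<1$. Then under every $\mu=\mu_{J,h}$,*
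$$\operatorname{Var}f\le\sum_i(1-\lambda_i)^{-1}\,\mathbb E\operatorname{Var}(f\mid x_{-i}).$$
*Consequently, $\sum_i(1-\lambda_i)D(\nu_i\|\mu_i)\le D(\nu\|\mu)$.*

*Proof.* Let $c_i=e^{-x_i\partial_iH}$. For a function $\phi$, put $w_i=c_i\partial_i\phi$ and $\mathcal L\phi=\sum_ix_iw_i$. The product $\mu c_i$ does not depend on $x_i$, so
$$\mathbb E[f\,\mathcal L\phi]=\sum_i\mathbb E[c_i\,\partial_if\,\partial_i\phi].$$
Thus $\mathcal L$ is self-adjoint and its kernel consists of the constants. Choose $\phi$ with $\mathcal L\phi=f-\mathbb Ef$.

As a function of $(x_i,x_j)$, the product $\mu c_ic_j$ is proportional to $e^{-J_{ij}x_ix_j}$. Moreover,
$$(x_ix_j+T_{ij})e^{-J_{ij}x_ix_j}=\frac{x_ix_j}{\cosh J_{ij}},\qquad\sum_{x_i,x_j}x_ix_j\,\partial_i\phi\,\partial_j\phi=4(\partial_i\partial_j\phi)^2.$$
It follows that $\mathbb E[(x_ix_j+T_{ij})w_iw_j]\ge0$ for $i\ne j$. Since $\mathbb E[c_i^2\mid x_{-i}]=1$,
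$$\operatorname{Var}f=\mathbb E(\mathcal L\phi)^2\ge\mathbb E\langle w,(I-T)w\rangle\ge\sum_i(1-\lambda_i)\,\mathbb E(\partial_i\phi)^2.$$
Also $\mathbb E[c_i\mid x_{-i}]=\operatorname{Var}(x_i\mid x_{-i})^{1/2}$. Applying Cauchy–Schwarz to $\operatorname{Var}f=\sum_i\mathbb E[c_i\,\partial_if\,\partial_i\phi]$ now proves the first claim. For the second, take $f$ linear and apply Lemma 6(b). ∎

### 3.2 Random principal submatrices

The next lemma is a weighted form of the Kashin–Tzafriri and Bourgain–Tzafriri selection argument; see [Tro09].

**Lemma 11.** *Let $U$ be symmetric with zero diagonal, and let $a_1,\dots,a_n,\zeta>0$. Let $V$ contain each index independently with probability $\theta$. There is a set $B\subseteq V$, depending on $V$, such that*
$$\|U_{V,V\setminus B}\|\le\zeta,\qquad\mathbb E\sum_{i\in B}a_i\le700\,\theta^2\|U\|^2\zeta^{-2}\sum_ia_i .$$

*Proof.* Normalize $\sum_ia_i=1$. Let $\Pi=\operatorname{diag}(\delta_j)$ project onto $V$, and let $X=\Pi U\Pi\operatorname{diag}(\sqrt{a_j})$. The little Grothendieck theorem, in factorization form [Tro09], gives $w\ge0$ with
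$$X^\top X\preceq\operatorname{diag}(w),\qquad\sum_jw_j\le\tfrac\pi2\|X\|_{\infty\to2}^2.$$
Take $B=\{j\in V:w_j>\zeta^2a_j\}$. The norm bound follows, and $\sum_{j\in B}a_j\le\frac\pi2\zeta^{-2}\|X\|_{\infty\to2}^2$.

Because $U$ has zero diagonal, $X$ is $4$ times the average of its restrictions to $E\times E^c$, over uniform $E\subseteq[n]$. In each restriction, the row and column selectors are independent. Hence $\mathbb E\|X\|_{\infty\to2}^2\le16\,\mathbb EZ^2$, where $\Pi'$ is an independent copy of $\Pi$ and
$$Z=\|\Pi'U\Pi\operatorname{diag}(\sqrt{a_j})\|_{\infty\to2}=\max_{|y|\le1}\sum_j\delta_j\sqrt{a_j}\,|\langle\Pi'Ue_j,y\rangle|.$$
Write $\delta_j=\theta+(\delta_j-\theta)$. The first part contributes at most $\theta\|U\|$. For the second, use symmetrization and the contraction principle [LT91, Theorem 4.12], each at the cost of a factor $2$. With independent signs $\varepsilon_j$, its $L^2$ norm is at most
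$$4\Big(\mathbb E\Big|\sum_j\varepsilon_j\delta_j\sqrt{a_j}\,\Pi'Ue_j\Big|^2\Big)^{1/2}\le4\theta\|U\|.$$
So $\mathbb EZ^2\le25\theta^2\|U\|^2$. Finally, $\frac\pi2\cdot16\cdot25<700$. ∎

### 3.3 Pinning at unequal rates

*Proof of Proposition 8.* Fix $\nu$, and fix positive numbers $a_i\ge\mathrm{Ent}_{\{i\}}$. Give each site an independent exponential clock of rate $\frac45$. Let $V_t$ be the set of sites whose clock has not rung by time $t$.

*Choice of rates.* Here $T=\operatorname{diag}(N)-N\preceq\frac1{10}I$. For each integer $k\ge0$, set
$$M_k=e^{k/10},\qquad U_k=\operatorname{diag}(N)-\min(N,M_k).$$
Then $T\preceq U_k\preceq\frac1{10}I$. The diagonal entries of $U_k$ lie in $[0,\kappa_N(M_k)]$, and its off-diagonal part has norm at most $M_k$.

Apply Lemma 11 to this off-diagonal part, with $V=V_k$, $\theta=e^{-4k/5}$, and $\zeta=e^{-k/10}$. We obtain $B_k\subseteq V_k$ with
$$\sum_ia_i\,\mathbb P(i\in B_k\mid i\in V_k)\le700\,e^{-2k/5}\sum_ia_i.\tag{2}$$
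Put $\eta_k=2\kappa_N(M_k)+2e^{-k/10}$. Monotonicity of $\kappa_N$ gives $\sum_k\eta_k\le20\Lambda(N)+22$.

Let $b$ be a vector supported on $V_k$, and let $b'$ be its restriction to $B_k$. Then
$$\langle b,Tb\rangle\le\langle b',U_kb'\rangle+\langle b+b',U_k(b-b')\rangle\le\tfrac1{10}|b'|^2+\eta_k|b|^2 .$$
Using $T\preceq\frac1{10}I$ instead when $\eta_k>\frac1{10}$, we conclude that
$$T_{V_k,V_k}\preceq\operatorname{diag}(\lambda_i^k),\qquad\lambda_i^k:=\min\{\eta_k,\tfrac1{10}\}+\tfrac1{10}\mathbf 1_{i\in B_k}\le\tfrac15.$$
For $S\subseteq V_k$, apply Lemma 10 conditionally on $x_{S^c}$. By the chain rule,
$$\sum_{i\in S}(1-\lambda_i^k)\big(\mathrm{Ent}_S-\mathrm{Ent}_{S\setminus i}\big)\le\mathrm{Ent}_S.\tag{3}$$

*The pinning process.* Give each site a second clock, running at rate $\frac15-\lambda_i^k$ during $[k,k+1)$. Let $S_t\subseteq V_t$ be the set of sites for which neither clock has rung. During $[k,k+1)$, site $i$ leaves $S_t$ at rate $1-\lambda_i^k$, and these rates are determined at time $k$. By (3), $e^t\,\mathbb E\,\mathrm{Ent}_{S_t}$ is nondecreasing.

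We have $\mathbb P(|S_t|\ge2)\le n^2e^{-8t/5}$ and $\mathrm{Ent}_S\le D(\nu\|\mu)$. Therefore
$$D(\nu\|\mu)\le\sum_ia_i\,e^t\,\mathbb P(i\in S_t)+n^2e^{-3t/5}D(\nu\|\mu).\tag{4}$$
For integer $t$, conditioning on the first clocks gives
$$e^t\,\mathbb P(i\in S_t)=\mathbb E\Big[\exp\Big(\sum_{k<t}\lambda_i^k\Big)\,\Big|\,i\in V_t\Big].$$
By considering the last $k<t$ with $i\in B_k$, we see that
$$\exp\Big(\sum_{k<t}\lambda_i^k\Big)\le e^{20\Lambda(N)+22}\Big(1+\sum_{k<t}e^{(k+1)/10}\mathbf 1_{i\in B_k}\Big).$$
The set $B_k$ depends only on $V_k$. So conditioning on $i\in V_t$ has the same effect on it as conditioning on $i\in V_k$.

Insert (2) into (4). The series $\sum_ke^{(k+1)/10-2k/5}$ converges. Let $t\to\infty$, and then let $a_i\downarrow\mathrm{Ent}_{\{i\}}$. ∎

## 4 Sharp entropy factorization for general Hamiltonians

Let $\mu\propto e^H$. In this section and the appendix, $\mathbb E$ denotes expectation under $\nu$. Put
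$$p_i=\mathbb E_\nu[x_i\mid x_{-i}],\qquad m_i=\tanh\partial_iH,\qquad\ell_i=\log\frac{\nu(x_i\mid x_{-i})}{\mu(x_i\mid x_{-i})}.$$
Fix $c\in\{0,\frac16\}$. For $p,m\in(-1,1)$, define
$$g=p-m,\quad v=1-p^2,\quad z=1-pm,\quad s=\tfrac12(p^2-m^2),\quad q=\tfrac12g^2,\quad\varphi=cvq,$$
$$\sigma=g(\operatorname{artanh}p-\operatorname{artanh}m)-g^2\ge0,$$
$$\Psi=\frac{(q-\varphi)^2}z+3s^2+\frac{(s+q-2\varphi)^2}3+c^2q^2.$$
A subscript $i$ means evaluation at $(p_i,m_i)$. Finally, let $u_i=g_i-c(x_i-p_i)q_i$, so that $\mathbb Eu_i^2=\mathbb E[g_i^2+c^2v_iq_i^2]$.

The next two lemmas are proved in the appendix.

**Lemma 12.** *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. If $n=2$ and $H=Jx_1x_2+h_1x_1+h_2x_2$ with $|J|\le\varepsilon_0$, then*
$$\mathbb E\big[g_2\partial_2\ell_1+g_1\partial_1\ell_2+2Ju_1u_2\big]\ge-\sum_{i=1}^2\mathbb E\big[J^2\Psi_i+C_0|J|^3g_i^2\big].$$

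**Lemma 13.** *If $c=\frac16$, then $\Psi+4c^2vq^2\le4\sigma$. If $c=0$, then $\Psi\le5\sigma$.*

*Proof of factorization in Theorem 5(a).* Take $C=\max\{C_0,\varepsilon_0^{-3}\}$ and assume $\gamma>0$. Then all $|H_{ij}|\le\varepsilon_0$. Also $\lambda\ge0$, because $\nabla^2H$ has trace zero.

Suppose first that $Q=0$. Let $\nu$ evolve by $\dot\nu=\sum_j(\nu P_j-\nu)$. For any function $F$, we have $(\nu-\nu P_j)(F)=\mathbb E[g_j\partial_jF]$. Write $G=\sum_i\mathbb Eg_i^2$ and $\Sigma=\sum_i\mathbb E\sigma_i$.

Now $A=\sum_i\mathbb E\ell_i$ and $\mathbb E\dot\ell_i=0$. Both $\partial_i\ell_i$ and $\partial_i\log(\nu/\mu)$ equal $\operatorname{artanh}p_i-\operatorname{artanh}m_i$. Hence
$$-\dot D=G+\Sigma,\qquad-\dot A=G+\Sigma+\sum_{i\ne j}\mathbb E[g_j\partial_j\ell_i].$$
Apply Lemma 12 to each pair, conditionally on the other spins, with $J=H_{ij}(x)$. Sum over pairs and use $\langle u,\nabla^2H\,u\rangle\le\lambda|u|^2$. This gives
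$$-\dot A\ge(1-\lambda-C\tau)G+\Sigma-\sum_i\mathbb E\big[\lambda c^2v_iq_i^2+R\Psi_i\big].\tag{5}$$
Take $c=\frac16$. By Lemma 13, the last sum is at most $\max\{\lambda,4R\}\Sigma$. So $-\dot A\ge-\gamma\dot D$. Both $A$ and $D$ tend to zero along the flow, and integration gives $A\ge\gamma D$.

For general $Q$, put $\gamma_0=\gamma+\|Q\|$. We have shown that all tilts of $e^H$ $\gamma_0$-factorize. Linearizing gives a Poincaré inequality, so their covariances are at most $I/\gamma_0$. The posteriors $\mu^y$ are such tilts. Lemma 7(b) and (a) yield
$$(1-\|Q\|/\gamma_0)\,D(\nu\|\mu)\le\mathbb E\,D(\nu^y\|\mu^y)\le A(\nu\|\mu)/\gamma_0.\qquad∎$$

## 5 Mixing times

If $\mu$ $\gamma$-factorizes, convexity gives
$$D(\nu P\|\mu)\le D(\nu\|\mu)-\tfrac1nA(\nu\|\mu)\le(1-\gamma/n)D(\nu\|\mu).\tag{6}$$
As in [AJK+22], a burn-in removes any dependence on the external field.

**Lemma 14.** *Suppose $\mu\propto e^H$ $\gamma$-factorizes with $0<\gamma\le1$, and all $|H_{ij}|\le b$, where $b\ge2$. Then the mixing time is $O(\gamma^{-1}n\log(bn))$.*

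*Proof.* Let $h_i=\partial_iH(1,\dots,1)$ and $\pi\propto e^{\langle h,x\rangle}$. Then $|\partial_iH-h_i|\le2bn$. So $\pi\le e^{4bn^2}\mu$, and every update probability for $\mu$ is at most $e^{4bn}$ times the corresponding one for $\pi$.

With probability at least $\frac78$, the first $t_0=\lceil n\log8n\rceil$ steps visit every site. Given any such sequence of sites, the law of the chain is at most $e^{4bnt_0}\pi$. Its relative entropy is therefore at most $4bn(t_0+n)$. Finish with (6) and Pinsker's inequality. ∎

The couplings are at most $\sqrt R$ in Theorem 2, at most $\operatorname{artanh}\lambda$ in Theorem 4, and at most $2$ in Theorem 5(a). Lemma 14 gives the mixing bounds in all three.

*Proof of Theorem 5(b).* The two relative entropies between spins of means $p$ and $m$ sum to $g^2+\sigma$. Each is at least $g^2/2$ by Pinsker's inequality. Hence $A\le G/2+\Sigma$.

Use (5) with $c=0$ and $\tau=R^{3/2}$. By Lemma 13,
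$$-\dot A\ge(1-\lambda-C\tau)G+(1-5R)\Sigma\ge(\rho-o(1))A,\qquad\rho=\min\{1,2(1-\lambda)\}.$$
A point mass $\delta_x$ has $A\le n^{1+o(1)}$. So $A\le1$ at some time $t=(1+o(1))\rho^{-1}\log n$, and then $D=O(1)$ by part (a).

The law at time $t$ is the mixture of $\delta_xP^{\mathsf N}$ over $\mathsf N\sim\mathrm{Poisson}(nt)$. Revealing $\mathsf N$ increases the expected relative entropy by at most the Shannon entropy of $\mathsf N$, which is $O(\log n)$.

The quantity $D(\delta_xP^k\|\mu)$ is nonincreasing in $k$. By Chebyshev's inequality, it is therefore $O(\log n)$ at $k=\lceil nt+2\sqrt{nt}\rceil$. By (6), another $O(n\log\log n)$ steps suffice. ∎

## Appendix: Deferred proofs

*Proof of Lemma 12.* Bars denote expectations under $\nu$, and implied constants are absolute. The quantities $p_1,m_1,g_1,\dots$ are functions of $y:=x_2$. Every estimate below also holds with the two indices exchanged. Put
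$$G_i=\mathbb Eg_i^2,\qquad\delta_1=\partial_2g_1,\qquad\delta_2=\partial_1g_2,\qquad\Delta_i=|\delta_i|+|J|\sqrt{G_i},$$
$$\mathcal R=\bar z_2\Delta_1^2+\bar z_1\Delta_2^2+J^2(G_1+G_2).$$
Any product of two of $\sqrt{\bar z_2}\Delta_1$, $\sqrt{\bar z_1}\Delta_2$, $|J|\sqrt{G_1}$, $|J|\sqrt{G_2}$ is at most $\mathcal R$. All remainders will be bounded in this way.

*Step 1: elementary bounds.* Since $2z=v+(1-m^2)+g^2$,
$$G_2\le2\bar z_2,\qquad\bar q_2+\bar\varphi_2\lesssim G_2\lesssim\sqrt{G_2\bar z_2},\qquad|\bar s_2|\le\sqrt{G_2}.$$
Let $m_*=\frac12\int_{-1}^1\tanh(h_2+Ja)\,da$. Then $|m_2-m_*|\lesssim|J|(1-m_2^2)$. Also $\mathbb E(y-m_2)^2\le2\bar z_2$. It follows that $\operatorname{Var}y\lesssim\bar z_2$, and that
$$\begin{aligned}\mathbb E[g_2(y-m_*)]&=2\bar q_2+O\big(|J|\sqrt{G_2\bar z_2}\big),\\ \mathbb E[g_2(y+m_*)]&=2\bar s_2+O\big(|J|\sqrt{G_2\bar z_2}\big).\end{aligned}\tag{7}$$
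Next, $\max|g_1|\le\sqrt{G_1}+2|\delta_1|$ and $|\partial_2m_1|\le|J|$. The product rule gives
$$|J|\max|g_1|+|\partial_2s_1|\lesssim\Delta_1,\qquad|\partial_2q_1|+|\partial_2\varphi_1|\lesssim\Delta_1\max|g_1|.\tag{8}$$

*Step 2: an exact identity.* Let
$$\xi_y=\operatorname{artanh}p_1(y)-h_1-Jy,\qquad h_*=h_1-Jm_*,\qquad\Gamma_y(a)=\tanh(a+\xi_y)-\tanh a.$$
Let $k(y)$ be the average of $\Gamma_y$ over the interval between $h_*$ and $h_1+Jy$. Extend $k$ affinely to $[-1,1]$.

Write $\nu(x_1,y)(1-ym_2(x_1))=Z_y\pi_y(x_1)$, where $\pi_\pm$ are probability measures. Then
$$\nu(x_1)g_2(x_1)=Z_+\pi_+(x_1)-Z_-\pi_-(x_1),\qquad Z_+-Z_-=\bar g_2,\qquad Z_++Z_-=\bar z_2.$$
As a function of $x_1$, the factor $1-ym_2$ is proportional to $e^{-J(y+m_*)x_1}$. So $\pi_y\propto e^{(h_*+\xi_y)x_1}$. On the other hand,
$$\ell_1=\xi_yx_1-\log\frac{\cosh(h_1+Jy+\xi_y)}{\cosh(h_1+Jy)}.$$
The derivative of $a\mapsto\log(\cosh(a+\xi_y)/\cosh a)$ is $\Gamma_y$. Comparing the two formulas yields
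$$\partial_2\ell_1=\tfrac12\log(\pi_+/\pi_-)-Jk(m_*).$$
Therefore
$$\mathbb E[g_2\partial_2\ell_1]=\tfrac12Z_+D(\pi_+\|\pi_-)+\tfrac12Z_-D(\pi_-\|\pi_+)-J\bar g_2k(m_*).$$
Let $d_1=\frac12(\Gamma_+(h_*)-\Gamma_-(h_*))$, which is half the difference of the means of $\pi_\pm$. Pinsker's inequality gives
$$\mathbb E[g_2\partial_2\ell_1+Jg_1g_2]\ge\bar z_2d_1^2+J\,\mathbb E[g_2(g_1-k(y))]+J\,\partial_2k\;\mathbb E[g_2(y-m_*)].\tag{9}$$

*Step 3: expansion in $J$.* We have $\Gamma_y'=-\Gamma_y\cdot(\tanh(a+\xi_y)+\tanh a)$, so $|\Gamma_y'|+|\Gamma_y''|\lesssim|\Gamma_y|$. At $a=h_1+Jy$, we have $\Gamma_y=g_1$ and $\Gamma_y'=-2s_1$. Taylor's theorem gives
$$k(y)=g_1+J(y+m_*)s_1+O(J^2|g_1|),\qquad\Gamma_y(h_*)=g_1+2J(y+m_*)s_1+O(J^2|g_1|).$$
By (8),
$$\delta_1=d_1-2J\bar s_1+O(|J|\Delta_1),\qquad\partial_2k=d_1-J\bar s_1+O(|J|\Delta_1)=O(\Delta_1).\tag{10}$$
For small $\varepsilon_0$, this implies $\Delta_1\lesssim|d_1|+|J|\sqrt{G_1}$. Hence
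$$\mathcal R\lesssim\bar z_2d_1^2+\bar z_1d_2^2+J^2(G_1+G_2).\tag{11}$$

The middle term of (9) equals $-J^2\mathbb E[g_2(y+m_*)s_1]+O(|J|\mathcal R)$. Since $\operatorname{Var}s_1\lesssim\bar z_2\Delta_1^2$, replacing $s_1$ by $\bar s_1$ costs $O(|J|\mathcal R)$. Using (7) and (10), we obtain
$$\mathbb E[g_2\partial_2\ell_1+Jg_1g_2]\ge\bar z_2d_1^2+2J\bar q_2d_1-2J^2\bar s_1(\bar s_2+\bar q_2)-O(|J|\mathcal R).\tag{12}$$

*Step 4: passing from $g$ to $u$.* Integrating out one spin gives
$$\mathbb E[u_1u_2-g_1g_2]=-\delta_1\bar\varphi_2-\delta_2\bar\varphi_1+c\,\mathbb E\big[\varphi_1\,\partial_1((y-p_2)q_2)\big].$$
By (10), $\delta_1\bar\varphi_2=(d_1-2J\bar s_1)\bar\varphi_2+O(\mathcal R)$.

For the last term, note that any two weighted averages of a function $F(x_1)$ differ by at most $2|\partial_1F|$. Since $\bar y=\bar p_2$, the product rule gives
$$\partial_1((y-p_2)q_2)=(y-\bar y)\,\partial_1q_2-\bar q_2\,\partial_1p_2+O\big((\Delta_2+|J|)\Delta_2\big).$$
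After multiplying by $\varphi_1$ and averaging, the remainder is $O(\mathcal R)$, because $\bar\varphi_1\lesssim G_1\lesssim\bar z_1$.

The first term contributes $\operatorname{Var}(y)\,\partial_2\varphi_1\,\partial_1q_2$. We have $\operatorname{Var}(y)\max g_1^2\le4G_1$. By (8), this contribution is $O(\sqrt{\bar z_2G_1}\,\Delta_1\Delta_2)=O(\mathcal R)$.

For the second term, $\partial_1m_2=J\,\mathbb E(1-m_2^2)+O(J^2)$ and $1-m^2-2s=v$. So (10) gives
$$\partial_1p_2=d_2+J\bar v_2+O(|J|\Delta_2+J^2).$$
Altogether,
$$\mathbb E[u_1u_2-g_1g_2]=-(d_1-2J\bar s_1)\bar\varphi_2-(d_2-2J\bar s_2)\bar\varphi_1-c\bar\varphi_1\bar q_2(d_2+J\bar v_2)+O(\mathcal R).\tag{13}$$

*Step 5: completing the squares.* Put
$$w=s+q-2\varphi,\qquad b_1=\bar q_1-\bar\varphi_1-c\bar\varphi_1\bar q_2,\qquad b_2=\bar q_2-\bar\varphi_2.$$
Add (12), its counterpart with the indices exchanged, and $2J$ times (13). By (11), the left side of the lemma is at least
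$$\begin{aligned}&(1-O(|J|))(\bar z_2d_1^2+\bar z_1d_2^2)+2J(b_2d_1+b_1d_2)\\&\qquad-2J^2\big(\bar s_1\bar w_2+\bar s_2\bar w_1+c\bar\varphi_1\bar q_2\bar v_2\big)-O\big(|J|^3(G_1+G_2)\big).\end{aligned}$$
Minimizing the first line over $d_1,d_2$ gives $-(1+O(|J|))J^2\sum_ib_i^2/\bar z_i$. Since $q\le2$ and $c\le\frac16$, we have $0\le b_i\le\bar q_i-\bar\varphi_i$. By Cauchy–Schwarz and $g^2\le2z$,
$$b_i^2/\bar z_i\le\mathbb E\big[(q_i-\varphi_i)^2/z_i\big]\le G_i/2.$$
For the second line, use
$$2\bar s_1\bar w_2\le3\bar s_1^2+\tfrac13\bar w_2^2,\qquad2\bar s_2\bar w_1\le3\bar s_2^2+\tfrac13\bar w_1^2,\qquad2c\bar\varphi_1\bar q_2\bar v_2\le c^2(\bar q_1^2+\bar q_2^2).$$
By Jensen's inequality, the total loss is at most $J^2\mathbb E[\Psi_1+\Psi_2]+O(|J|^3(G_1+G_2))$. ∎

*Proof of Lemma 13.* Let $\omega=1-\frac13(p^2+pm+m^2)$. Then $0<\omega\le\min\{z,\frac{3+v}4\}$. Jensen's inequality for $b\mapsto b/(1-b)$ gives
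$$\sigma=g\int_m^p\frac{a^2}{1-a^2}\,da\ge\frac{g^2(1-\omega)}\omega=\frac{s^2+q^2/3}\omega.$$
For $c=0$,
$$\omega\Psi\le q^2+3s^2+\tfrac13(s+q)^2=\tfrac{13}3\big(s^2+\tfrac13q^2\big)-\big(s-\tfrac13q\big)^2\le5\omega\sigma.$$
For $c=\frac16$,
$$\begin{aligned}\omega(4\sigma-\Psi-4c^2vq^2)&\ge4s^2+\tfrac43q^2-\big(1-\tfrac v6\big)^2q^2-\tfrac{3+v}4\Big[3s^2+\tfrac13\big(s+(1-\tfrac v3)q\big)^2\Big]-\tfrac{1+4v}{36}q^2\\&\ge\tfrac{9-5v}6s^2-\tfrac12|s|q+\tfrac{1+5v}{18}q^2.\end{aligned}$$
Here we used $(1-\frac v6)^2\le1-\frac{11v}{36}$ and $(3+v)(1-\frac v3)\le3$. The last quadratic form is nonnegative, because $4\cdot\frac{9-5v}6\cdot\frac{1+5v}{18}\ge\frac13>\frac14$ for $v\in[0,1]$. ∎
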